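# Reweighting Noisy Retrieval as Multi-Round Estimation: Exact Risk Exponents and Depth Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that reads noisy retrieved examples should weight them by reliability, but it usually has to infer that reliability from the examples themselves. We determine how much depth this takes. The setting is linear regression in fixed dimension $d\ge3$ with $n$ retrieved examples, where an example of hidden rank $k$ has noise variance $k^q$. We consider all estimators in which the examples interact through $L$ successive sums of $n^{o(1)}$ bits. This class contains $L$ layers of linear attention with arbitrary feed-forward blocks, and $L$ steps of full-batch fine-tuning with an arbitrary loss. We prove that its minimax excess risk is $n^{e_L(q)+o(1)}$, with an explicit exponent for every $L$ and $q$. For $q\ge2$ the exponent is $q(1-1/q)^L$. One round cannot improve on the exponent of ordinary least squares. When $q>4/3$, every further round gains a polynomial factor, and with polylogarithmic memory $\Theta(\log\log n)$ rounds are necessary and sufficient to reach the unrestricted optimum. Softmax self-attention reaches that optimum at constant depth. The lower bound rests on a round-elimination theorem for exact sums over a reused sample.

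## 1 Introduction

Retrieving more examples can make a model worse, because the additional examples are less reliable. Guo et al. (2025) formalized this with Distance-Proportional Noise (DPN), in which the noise variance at retrieval rank $k$ grows like $k^q$. Lad and Hao (2026) showed that under DPN the untrained linear self-attention forward pass diverges, while ordinary least squares (OLS), their proxy for fine-tuning, stays stable. They attribute the failure to a missing reweighting mechanism. They ask whether fine-tuning changes the limits of noisy retrieval, and they leave open whether a trained attention layer can learn to reweight.

In their model the covariate offset grows together with the label noise. An example's distance from the query therefore reveals its noise level, and its signal-to-noise ratio does not decay with rank. We study the case where reliability must be learned. We keep the power-law label noise, but we hide the rank and give all offsets the same distribution. A reliable example can then be recognized only by its agreement with other examples.

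We answer both questions in this model. For linear attention and for full-batch fine-tuning, the best possible risk exponent is determined by the number of times the examples are pooled.

**Contributions.**

(i) We find the minimax risk exponent for every depth $L$ and every $q>0$ (Theorem 1). The lower bound allows arbitrary per-example computation, so it holds however the model is trained.

(ii) We prove a general round-elimination theorem for estimators that repeatedly sum adaptively chosen features of one sample (Theorem 2).

(iii) We determine, up to an additive constant, the depth needed for optimal risk at each memory size (Theorem 3). We also show that softmax self-attention is optimal at constant depth (Theorem 4). This separates it polynomially from linear attention of any constant depth and from any constant number of fine-tuning steps.

## 2 Related work

Transformers can run gradient methods in context (von Oswald et al., 2023; Bai et al., 2023), and Gatmiry et al. (2024) prove depth lower bounds for in-context regression in terms of the condition number of the covariates. The closest architectural precursor is Raj and Reddy (2026), whose generalized linear attention transformers are, apart from the accounting of precision, the estimators studied here. They exhibit a benefit of depth for a tree-structured prior, using linear measurements and a numerically optimized one-layer baseline. Other separations concern compositional tasks (Sanford et al., 2024; Chen et al., 2024; Ye et al., 2026) or a single layer (Duranthon et al., 2026), and Liu et al. (2026) argue that filtering retrieved noise is hard at small depth. We know of no earlier result giving matching statistical rates at every depth against arbitrary feed-forward blocks.

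Estimation with unknown variances was studied by Chierichetti et al. (2014), Liang and Yuan (2020), and Compton and Valiant (2024). Compton and Schramm (2026) relate regression rates to a Hellinger modulus and give efficient algorithms. Our Proposition 1 amounts to evaluating that modulus for a power law, and our upper bound uses the familiar idea of a shrinking residual window, as in Liang and Yuan. What is new is the optimal rate for each number of rounds.

Our computational model is a multi-round version of the aggregation model of Feldman et al. (2010). Statistical-query and communication bounds (Steinhardt et al., 2016; Braverman et al., 2016) do not apply directly: the sums are exact, and each example may contribute enough bits to describe itself. Round elimination originates with Miltersen et al. (1998), and has been used for selection in streams (Chakrabarti et al., 2008) and for deterministic linear queries (Chakrabarti and Stoeckl, 2021). Our proof also adapts the entropic proof of Chang's inequality (Impagliazzo et al., 2014), the entropy argument of Kaimanovich and Vershik (1983), and the classical smoothing estimate for the Radon transform (Natterer, 1986).

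## 3 Problem setup

**Hidden-rank data model.** Fix $d\ge3$, $q>0$, $a\ge q/2$ and a nonzero query $x_0\in\mathbb R^d$. Put $\sigma_k=k^{q/2}$. The retrieved examples $z_i=(x_i,y_i)$, $i\in[n]$, are
$$
x_i=x_0+r_i,\qquad y_i=x_i^\top\theta+\sigma_{k_i}\varepsilon_i ,
$$
where $r_i\sim\mathcal N(0,I_d)$, $\varepsilon_i\sim\mathcal N(0,1)$ and $k_i\sim\mathrm{Unif}[n]$ are all independent. The ranks $k_i$ are not observed.

We assume $\|\theta\|\le n^a$. Equivalently, after rescaling the labels, $\|\theta\|\le1$, all noise variances are at most one, and risk is measured in units of the rank-one variance.

Throughout, $\Lambda=\log n$ and $n$ is sufficiently large. Constants $c,C>0$ depend only on $(d,q,a,x_0)$ and may change between lines.

**Pooled estimators.** A commutative monoid is a set with an associative, commutative addition and a zero. Examples include integer vectors under modular addition, and bounded integers under maximum.

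**Definition 1 (Pooled Estimator).** A pooled estimator of depth $L$ and memories $(B_1,\dots,B_L)$ consists of commutative monoids $M_\ell$ with $|M_\ell|\le2^{B_\ell}$, an independent random seed $\omega$, and arbitrary measurable maps $\Phi_\ell,F$. It computes
$$
s_\ell=\sum_i\Phi_\ell(z_i;s_1,\dots,s_{\ell-1},\omega)\in M_\ell\quad(\ell=1,\dots,L),\qquad \hat y=F(s_1,\dots,s_L,\omega).
$$
It has memory $B$ if every $B_\ell\le B$. The maps may depend on $n,d,q,a,x_0$.

Every round uses the same sample. Some limit on precision is necessary, since one real-valued sum can encode the whole sample. The definition covers the following models, run with $p$-bit features.

- *Linear attention.* There is one token per example and one flagged query token, with states $h_j\in\mathbb R^W$. A layer computes
$$
h_j\leftarrow \mathsf F\Big(h_j,\ \sum_i\langle \mathsf Q(h_j),\mathsf K(h_i)\rangle\,\mathsf V(h_i)\Big) \tag{1}
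$$
with arbitrary token-wise maps $\mathsf Q,\mathsf K,\mathsf V,\mathsf F$. Tokens interact only through $\sum_i\mathsf K(h_i)\mathsf V(h_i)^\top$. So $L$ layers give depth $L$ and memory $O(W^2(p+\Lambda))$.
- *Softmax cross-attention* from a bounded number of tokens to separately encoded examples. This includes the prediction of a one-layer softmax transformer. The numerator and denominator of each head are sums. Large logits can be handled by keeping exact sums for the top two exponent bins, which is a monoid operation (Demmel and Nguyen, 2015).
- *Fine-tuning.* Each full-batch step on a $W$-parameter model sums per-example gradients, and possibly Hessians. For any per-example loss and any update rule, $L$ steps give depth $L$ and memory $O(W^2(p+\Lambda))$.

**Risk functional.** The excess risk is
$$
\mathcal R(\hat y)=\sup_{\|\theta\|\le n^a}\mathbb E(\hat y-x_0^\top\theta)^2 .
$$
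Let $\mathcal R^\star(L,B)$ be its infimum over pooled estimators of depth $L$ and memory $B$. Let $\mathcal R^\star$ be its infimum over all estimators.

## 4 Theoretical analysis: pooled estimators under hidden ranks

The results are expressed through a contraction factor $\kappa$ and a limiting exponent $e_\infty$.

| | $0<q\le4/3$ | $4/3<q<2$ | $q\ge2$ |
|---|---|---|---|
| $\kappa$ | $0$ | $3/2-2/q$ | $1-1/q$ |
| $e_\infty$ | $q-1$ | $q(2-q)/(4-q)$ | $0$ |

The exponent at depth $L$ is
$$
e_L=e_\infty+\kappa^L(q-e_\infty).
$$
In all three regimes $e_1=q-1$, which is the exponent of OLS.

### 4.1 The unrestricted benchmark

**Proposition 1 (Unrestricted Minimax Risk).** *For every $q>0$,*
$$
\Lambda^{-C}n^{e_\infty}\le\mathcal R^\star\le\Lambda^Cn^{e_\infty}.
$$

The unrestricted risk therefore grows polynomially with $n$ exactly when $1<q<2$. When $q\ge2$, unreliable examples are noisy enough to be recognized, and any polynomial divergence is caused by the estimator.

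### 4.2 Risk bounds at every depth

**Theorem 1 (Exact Risk Exponents).** *For every $q>0$, every $L\ge1$ and every $B\ge C\Lambda$,*
$$
B^{-C}\,n^{e_L}\ \le\ \mathcal R^\star(L,B)\ \le\ \Lambda^{C}\,n^{e_L}.
$$
*Neither $C$ nor the threshold on $n$ depends on $L$ or $B$. In particular, $\mathcal R^\star(L,B)=n^{e_L+o(1)}$ when $B=n^{o(1)}$.*

**Proof sketch.** Suppose $q>4/3$ and $\theta$ is known to within $w$. Weight each example by a Gaussian function of its residual, with bandwidth of order $w$. One pooled gradient then reduces the error to about
$$
\Psi(w)=\sqrt D\,w^\kappa,\qquad D=n^{(1-q/2)_+}.
$$
Iterating $\Psi$ from $\sigma_n$ gives $n^{e_L/2}$.

For the converse, draw $\theta$ uniformly from a cube of side $w$. A reliable example confines $\theta$ to the neighbourhood of a hyperplane, and for $d\ge3$ averaging over hyperplanes gains a full derivative. Hence the mean of any fixed feature, however discontinuous, varies slowly with $\theta$ on average. Theorem 2 turns this fact about means into a statement about exact sums. It removes the first round and leaves $\theta$ uniform on a cube of side $\Psi(w)/B^{O(1)}$. Appendix B gives the full proof.

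At $L=1$, Theorem 1 says that a single trained attention layer of memory $n^{o(1)}$, linear or softmax, cannot improve the OLS exponent. For $q>4/3$, depth $L+1$ with logarithmic memory beats depth $L$ with memory $n^\epsilon$, for some $\epsilon>0$ depending on $L$. At $q=2$, for example, the optimal risks at depths $1,2,3,\dots$ are $n,n^{1/2},n^{1/4},\dots$, up to factors $n^{o(1)}$.

### 4.3 Round elimination

An *intensity* is a nonnegative integrable function on a standard Borel space with a fixed reference measure. In the next theorem each intensity depends only on its subscripts. An estimator of depth zero sees no data.

**Theorem 2 (Round Elimination for Pooled Sums).** *Let $(\theta,\theta')$ be jointly distributed. Given this pair, let the data be a Poisson process with intensity $b+o_{\theta'}+g_{\theta,\theta'}$, a sum of three intensities. Suppose there are intensities $\tilde g_{\theta'}$ and a number $\eta>0$ such that*

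*(i) $\mathbb E[g_{\theta,\theta'}+\tilde g_{\theta'}]\le\eta^2b$ pointwise;*

*(ii) $\mathbb E\big|\int u\,(g_{\theta,\theta'}-\tilde g_{\theta'})\big|\le\eta\big(\int u^2b\big)^{1/2}$ for every fixed bounded measurable $u$.*

*Take any pooled estimator with memories $(B_1,\dots,B_L)$, where $B_1\ge1$. It can be simulated by one of depth $L-1$ and memories $(B_1+B_2,B_3,\dots,B_L)$ that knows $\theta'$ and sees only a Poisson process with intensity $g_{\theta,\theta'}$. The joint law of $\theta$ and the output changes by at most $4\eta\sqrt{B_1}$ in total variation.*

Here $\theta'$ is a coarse approximation of $\theta$, and $b$ is a background of uninformative points. The background makes the first sum almost independent of both $\theta$ and the informative points, given $\theta'$. Independence from the informative points is what lets the argument handle later rounds that reuse them.

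## 5 Theoretical analysis: attention versus fine-tuning

### 5.1 The depth needed for optimal risk

The upper bound in Theorem 1 uses one least-squares step followed by $L-1$ gradient evaluations with a nonlinear step rule. It can be run either as fine-tuning or as $L$ layers of (1). The two approaches therefore have the same optimal exponent at every $L$.

**Theorem 3 (Depth–Memory Tradeoff).** *Let $q>4/3$ and fix a sufficiently large constant $K$. Uniformly over $C\Lambda\le B\le n$, the least $L$ with $\mathcal R^\star(L,B)\le\Lambda^Kn^{e_\infty}$ is*
$$
\frac{\log(\log n/\log B)}{\log(1/\kappa)}+O(1).
$$

Polylogarithmic memory thus requires $\Theta(\log\log n)$ rounds, and constant depth requires memory polynomial in $n$.

### 5.2 Architectural separation

A *softmax self-attention* layer is (1) with the coefficients $\langle\mathsf Q(h_j),\mathsf K(h_i)\rangle$ replaced by their softmax over $i$. Nothing else changes.

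**Theorem 4 (Constant-Depth Optimality of Softmax).** *For every $q>0$, there is a softmax self-attention network with at most $3qd+3$ layers, one head per layer, width $O(d^2)$ and $O(\log n)$-bit precision whose excess risk is at most $\Lambda^Cn^{e_\infty}$.*

**Proof sketch.** Every example token proposes a perturbation of the current estimate and scores it against the whole context. A second layer selects among the proposals. Each such pair of layers shrinks the error by a fixed power of $n$ (Appendix C.2).

For $q\ge2$, softmax self-attention therefore has polylogarithmic risk at constant depth. At every constant depth and memory $n^{o(1)}$, linear attention, cross-attention and full-batch fine-tuning all have polynomially diverging risk.

## 6 Conclusion

When reliability must be inferred, reweighting takes several rounds: weights need an estimate, and a better estimate needs weights. Theorem 1 shows that no choice of features or loss shortens this process in a pooled architecture of subpolynomial memory. Moving retrieval from linear attention into fine-tuning improves the exponent only by allowing more rounds. Softmax attention between the retrieved examples reaches the optimum in a constant number of layers.

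## 7 Limitations

Our model differs from that of Lad and Hao. Offsets do not grow with rank, ranks are hidden and sampled with replacement, and there is no separate target dataset. The dimension is fixed and at least three, and we do not optimize logarithmic factors. The lower bound uses commutativity, so it does not cover causal masks, positional encodings or recurrent models. The upper bounds know the model parameters and allow general token-wise maps. We do not show that gradient-based pretraining finds them, and we report no experiments.

## A Technical preliminaries

A Poisson process $\Pi$ with intensity $b$ satisfies the exponential formula and the Mecke formula (Last and Penrose, 2017). For bounded measurable $u$ and $H$,
$$
\mathbb E\,e^{\sum_{z\in\Pi}u(z)}=e^{\int(e^u-1)b},\qquad
\mathbb E\sum_{z\in\Pi}H(z,\Pi)=\int\mathbb E H(z,\Pi+\delta_z)\,b(z)\,dz .
$$
Two Poisson processes have Hellinger affinity $\exp(-\frac12\int(\sqrt b-\sqrt{b'})^2)$. Their total variation distance therefore satisfies
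$$
\mathrm{TV}^2\le\int\frac{(b-b')^2}{b+b'}. \tag{2}
$$
For absolutely continuous $u$ on $\mathbb R$, Cauchy–Schwarz gives
$$
\int(u(r-v)-u(r))^2dr\le v^2\int(u')^2. \tag{3}
$$
If $\theta$ is uniform on an axis-parallel cube of side $w$, then considering the largest coordinate of $x$ shows that
$$
x^\top\theta\text{ has density at most }\sqrt d/(w\|x\|). \tag{4}
$$

Let $\varphi$ be the standard normal density, and define
$$
f(r)=\sum_{k=1}^n\frac{\varphi(r/\sigma_k)}{\sigma_k},\qquad
J(s)=\int_{|r|>s}\frac{f'(r)^2}{f(r)}dr,\qquad
\bar f(r)=D(1+|r|)^{-\zeta},
$$
where $\zeta=(1-2/q)_+<1$. The function $f$ is $n$ times the noise density. It is even and decreasing in $|r|$.

For $q>4/3$, put $w_*=n^{e_\infty/2}\ge1$. Direct substitution gives
$$
2\kappa=3-\tfrac4q-\zeta,\qquad \Psi(w)=w_*(w/w_*)^\kappa,\qquad \Psi(n^{e_{\ell-1}/2})=n^{e_\ell/2},\qquad n^{e_0/2}=\sigma_n. \tag{5}
$$

**Lemma A.1 (Shape of the Noise Density).** *For every $q>0$, $J(0)\le\sum_k\sigma_k^{-2}$. For $q\ge1$:*

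*(a) $f(r)\le\sum_k\min(\sigma_k^{-1},|r|^{-1})\le C\Lambda\bar f(r)$ for all $r$, and $f(r)\ge c\bar f(r)$ for $|r|\le\sigma_n$.*

*(b) $|f'(r)|\le C(1+|r|)^{2/q-2}$, and $\int(f-f(s))_+\le Cs^{2/q}$ for $s>0$.*

*(c) If $q\le4/3$, then $J(0)\le C\Lambda n^{1-q}$. If $q>4/3$, then $J(s)\le C\Psi(s)^{-2}$ for $0<s\le\sigma_n$.*

*Proof.* Cauchy–Schwarz gives
$$
f'(r)^2/f(r)\le\sum_kr^2\sigma_k^{-5}\varphi(r/\sigma_k). \tag{6}
$$
Integrating proves the first claim.

(a) The first inequality follows from $\varphi(u)\le\min(1,1/|u|)$. For $q\le2$ the sum is at most $\sum_k k^{-q/2}\le C\Lambda D$. For $q>2$, splitting it at $k=|r|^{2/q}$ gives $C(1+|r|)^{2/q-1}$.

For the lower bound, take $m=n$ if $q\le2$, and $m=\lceil\max(1,|r|)^{2/q}\rceil$ otherwise. Then $m\le n$ and $|r|\le\sigma_m$. The ranks in $[m/2,m]$ contribute at least $cm^{1-q/2}\ge c\bar f(r)$.

(b) We have
$$
|f'(r)|\le Cr^{-2}\sum_k\min(1,|r|^3\sigma_k^{-3}).
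$$
This is at most $C$ for $|r|\le1$, and at most $C|r|^{2/q-2}$ by comparison with an integral. The second claim follows from $\int(f-f(s))_+=2\int_0^sr|f'(r)|\,dr$.

(c) By (6),
$$
J(\sigma_n)\le\sum_k\sigma_k^{-2}\,\mathbb E\big[\varepsilon^2\mathbf 1\{|\varepsilon|>\sigma_n/\sigma_k\}\big]\le3n/\sigma_n^2=3n^{1-q}.
$$
For $|r|\le\sigma_n$, parts (a) and (b) give $f'^2/f\le CD^{-1}(1+|r|)^{4/q-4+\zeta}$. If $q\le4/3$, its integral is at most $C\Lambda\sigma_n^{4/q-3}/D=C\Lambda n^{1-q}$. If $q>4/3$, the exponent equals $-2\kappa-1$, so the integral over $|r|>s$ is at most $C\Psi(s)^{-2}$. Finally, $n^{1-q}=\Psi(\sigma_n)^{-2}\le\Psi(s)^{-2}$. ∎

**Lemma A.2 (Smoothing by Hyperplane Averages).** *Partition a cube $Q\subset\mathbb R^d$ of side $w$ into cubes of side $\delta$. Choose one uniformly, and draw $\theta,\theta'$ independently and uniformly from it. For $g\in L^2(S^{d-1}\times\mathbb R)$, put $G(\vartheta)=\int_{S^{d-1}}g(v,v^\top\vartheta)\,dv$. If $d\ge3$, then*
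$$
\mathbb E|G(\theta)-G(\theta')|^2\le C\delta^2w^{-3}\|g\|_2^2 .
$$

*Proof.* By (4), the map $g\mapsto G$ is continuous into $L^2(Q)$. We may therefore assume that the Fourier transform $\hat g(v,\tau)$ in the second variable is continuous and compactly supported. Then
$$
G(\vartheta)=\frac1{2\pi}\iint\hat g(v,\tau)e^{i\tau v^\top\vartheta}\,d\tau\,dv .
$$
Split the integral at $|\tau|=1/w$, writing $G=G_{\rm lo}+G_{\rm hi}$. Cauchy–Schwarz gives $\|\nabla G_{\rm lo}\|^2\le Cw^{-3}\|g\|_2^2$ pointwise.

For each sign of $\tau$, substitute $\xi=\tau v$, so that $d\xi=|\tau|^{d-1}d\tau\,dv$. Plancherel's theorem in $\mathbb R^d$ gives
$$
\int_{\mathbb R^d}\|\nabla G_{\rm hi}\|^2\le C\iint_{|\tau|>1/w}|\tau|^{3-d}|\hat g|^2\le Cw^{d-3}\|g\|_2^2 .
$$
So the average of $\|\nabla G\|^2$ over $Q$ is at most $Cw^{-3}\|g\|_2^2$. The Poincaré inequality on each small cube finishes the proof. ∎

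## B Proofs for Section 4

### B.1 Proof of Proposition 1

The upper bound follows from Appendix B.4 by taking $L$ large.

For the lower bound, compare $\theta=0$ with $\theta=\delta x_0/\|x_0\|$. Put
$$
H(v)=\int\big(\sqrt{f(r-v)}-\sqrt{f(r)}\big)^2dr .
$$
The squared Hellinger distance between the two sample laws is at most $\mathbb EH(x^\top\theta)$. If this is at most a small constant, Le Cam's two-point inequality gives $\mathcal R^\star\ge c\delta^2$.

By (3), $H(v)\le v^2J(0)/4$. Lemma A.1 therefore permits $\delta^2=cn^{q-1}/\Lambda$ for $q\le4/3$, and $\delta=c$ for $q\ge2$.

Now let $4/3<q<2$ and $|v|\le\sigma_n/3$. On $|r|\le2|v|$, both values of $f$ are at least $cD$, and by Lemma A.1(b) they differ by at most $C|v|^{2/q-1}$. This region contributes at most $C|v|^{4/q-1}/D$. The remaining region contributes at most $v^2J(|v|)/4$, by (3) applied to $\sqrt{\min(f,f(|v|))}$. Hence
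$$
H(v)\le C|v|^{2-2\kappa}/D=C(|v|/w_*)^{2-2\kappa}.
$$
The same bound holds for $|v|>\sigma_n/3$, because $H\le2n=2\sigma_n^{2-2\kappa}/D$. So we may take $\delta=cw_*$. ∎

### B.2 Proof of Theorem 2

Assume $\eta\sqrt{B_1}\le1$, since otherwise there is nothing to prove. Condition on the seed. Write $\Phi=\Phi_1$, $g=g_{\theta,\theta'}$, $\tilde g=\tilde g_{\theta'}$ and $o=o_{\theta'}$. For a point set $\Pi$, let $\Phi(\Pi)=\sum_{z\in\Pi}\Phi(z)$. Let $P_\mu$ be the law of this sum under Poisson intensity $\mu$, so that $P_{\mu+\mu'}=P_\mu*P_{\mu'}$.

Let $S_0\sim P_b$. Its support $M_0$ is the submonoid generated by the values that $\Phi$ takes with positive $b$-measure. By (i), almost surely $g$ and $\tilde g$ vanish almost everywhere on $\{b=0\}$. So only points with $\Phi(z)\in M_0$ occur. For such $z$ and for $s\in M_0$, define
$$
\rho_s(z)=\frac{\mathbb P(S_0+\Phi(z)=s)}{\mathbb P(S_0=s)},\qquad h(\rho)=\rho\log\rho-\rho+1 .
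$$
Note that $\mathbb E\rho_{S_0}(z)=1$.

**Step 1: An entropy bound.** Write $S_0=\Phi(\Pi)$, where $\Pi$ has intensity $b$. For bounded $u$, the Mecke formula, Jensen's inequality and the exponential formula give
$$
\int u\rho_s\,b=\mathbb E\Big[\sum_{z\in\Pi}u(z)\,\Big|\,S_0=s\Big]\le\log\frac1{P_b(s)}+\int(e^u-1)b .
$$
Take $u=\log\max(\rho_s,\epsilon)$, let $\epsilon\downarrow0$, and average over $s$. This yields
$$
\mathbb E\int h(\rho_{S_0})\,b\le\log|M_0|\le B_1. \tag{7}
$$

**Step 2: The sum says little about the informative points.** Fix $(\theta,\theta')$. Let $N$ and $O$ be independent Poisson processes with intensities $g$ and $b+o$. The first sum is $S=\Phi(O)+\Phi(N)$.

In law, $\Phi(N)=\xi_1+\dots+\xi_m$ with independent $\xi_j\sim P_{g/m}$. Data processing and the chain rule for mutual information give
$$
I(S;N)\le\sum_{j=1}^mI\Big(S_0+\sum_l\xi_l\,;\,\xi_j\,\Big|\,\xi_1,\dots,\xi_{j-1}\Big)\le m\,I(S_0+\xi_1;\xi_1).
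$$
The last step uses commutativity: given $\xi_1,\dots,\xi_{j-1}$, the total is $S_0+\xi_j$ plus an independent variable.

For $v\in M_0$, put $\chi(v)=\mathrm{KL}(P_b*\delta_v\,\|\,P_b)$. This function is bounded, $\chi(0)=0$, and $\chi(\Phi(z))=\mathbb Eh(\rho_{S_0}(z))$. Also $I(S_0+\xi_1;\xi_1)\le\mathbb E\chi(\xi_1)$. Letting $m\to\infty$ gives
$$
I(S;N)\le\int\chi(\Phi(z))\,g(z)\,dz .
$$
By (i) and (7), the average of the right side over $(\theta,\theta')$ is at most $\eta^2B_1$. By Pinsker's inequality, replacing $S$ with a draw from $P_{b+o+g}$ that is conditionally independent of $N$ changes the law of $(\theta,\theta',N,S)$ by at most $\eta\sqrt{B_1/2}$.

**Step 3: The sum says little about $\theta$.** In the finite-dimensional commutative convolution algebra of $M_0$, we have $P_\mu=\exp\big(\int(\delta_{\Phi(z)}-\delta_0)\mu(z)dz\big)$. Put $g_\tau=(1-\tau)\tilde g+\tau g$ and $\Xi=\int(\delta_{\Phi(z)}-\delta_0)(g-\tilde g)(z)\,dz$. Then
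$$
\frac d{d\tau}P_{b+o+g_\tau}=\Xi*P_b*P_{o+g_\tau}.
$$
Convolution with a probability measure contracts the $\ell^1$ norm. Integrating over $\tau\in[0,1]$ gives
$$
\|P_{b+o+g}-P_{b+o+\tilde g}\|_1\le\|\Xi*P_b\|_1=\sum_sP_b(s)\Big|\int(\rho_s-1)(g-\tilde g)\Big| .
$$
Split $\rho_s-1=u_s+u_s'$, where $u_s=(\rho_s-1)\mathbf 1\{\rho_s\le2\}$. The inequality $h(\rho)\ge3(\rho-1)^2/(2\rho+4)$ implies
$$
u_s^2\le3h(\rho_s),\qquad 0\le u_s'\le3h(\rho_s).
$$
Neither function depends on $(\theta,\theta')$. Apply (ii) to $u_s$ and (i) to $u'_s$, and then use (7). This gives
$$
\mathbb E\,\mathrm{TV}(P_{b+o+g},P_{b+o+\tilde g})\le\tfrac12\big(\eta\sqrt{3B_1}+3\eta^2B_1\big).
$$
Together with Step 2, this shows that we may replace $S$ by a fresh draw $S^*\sim P_{b+o+\tilde g}$ at total variation cost at most $4\eta\sqrt{B_1}$. The law of $S^*$ depends only on $\theta'$.

**Step 4: Simulation.** The new estimator receives $N$ and draws $S^*$ from its seed. If $L=1$, it outputs the original estimator's answer on $S^*$.

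Otherwise, its first round pools the pair $(\Phi_1(z),\Phi_2(z;S^*))$ over $N$, in the monoid $M_1\times M_2$. It then uses its seed to generate a Poisson process $O$ of intensity $b+o$, conditioned on $\Phi_1(O)+\Phi_1(N)=S^*$. If this event has probability zero, it chooses $O$ arbitrarily. It completes round 2, and runs rounds $3,\dots,L$, by adding the contribution of $O$ itself.

In the original experiment, this rule for generating $O$ is exactly the conditional law of $O$ given $(\theta,\theta',N,S)$. The two experiments thus apply the same Markov kernel to $(\theta,\theta',N,S)$ and to $(\theta,\theta',N,S^*)$. This cannot increase total variation. ∎

### B.3 Proof of Theorem 1: lower bound

For $q\le4/3$ we have $e_L=e_\infty$, and the lower bound of Proposition 1 applies. Assume $q>4/3$.

Let $\nu$ be $\mathcal N(x_0,I_d)$ conditioned on $\|x\|\le\Lambda$. Using $\nu$ for the covariates changes the sample law by $o(1)$ in total variation. Integrals over examples are taken against $\nu(dx)\,dy$. Put
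$$
\lambda_\theta(x,y)=f(y-x^\top\theta),\qquad \underline\lambda_Q=\inf_{\vartheta\in Q}\lambda_\vartheta .
$$

An *instance of side $w$ and margin $\alpha\in(0,1)$* consists of a cube $Q$ of side $w\in[1,\sigma_n/\Lambda^2]$, a measurable set $T$, and a function $0\le\beta\le(1-\alpha)\underline\lambda_Q$. In an instance, $\theta$ is uniform on $Q$ and the data are Poisson with intensity $(\lambda_\theta-\beta)\mathbf 1_T$. An estimator *succeeds* if $|\hat y-x_0^\top\theta|$ is at most a fixed tolerance, chosen later.

**Lemma B.1 (Removing One Round).** *Let $\delta\ge1$ and $\sqrt d\,\delta\le t\le w$, with $w/\delta$ an integer. Suppose an estimator with memories $(B_1,\dots,B_L)$, $B_1\ge1$, succeeds with probability $P$ on an instance of side $w$ and margin $\alpha$. Then some estimator of depth $L-1$ and memories $(B_1+B_2,B_3,\dots,B_L)$ succeeds on some instance of side $\delta$ and margin $\alpha/2$ with probability at least*
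$$
P-\Lambda^C\sqrt{B_1/\alpha}\,\Big[\frac\delta{\Psi(t)}+\Big(\frac tw\Big)^{(1-\zeta)/2}\Big].
$$

*Proof.* Draw $(\theta,\theta')$ as in Lemma A.2. Both are uniform on $Q$, and $\|\theta-\theta'\|\le\sqrt d\,\delta\le t$. Write $\underline\lambda=\underline\lambda_Q$ and $R=\|x\|$. Define a slab, a peak and a plateau by
$$
E=\{|y-x^\top\theta'|\le2tR\},\qquad p_\vartheta=(\lambda_\vartheta-f(tR))_+,\qquad m_\vartheta=\lambda_\vartheta-p_\vartheta .
$$
Both $p_\theta$ and $p_{\theta'}$ vanish outside $E$.

**Step 1: The plateaus are close.** Apply (3) to $\sqrt{\min(f,f(tR))}$, and then Lemma A.1(c):
$$
\int\frac{(m_\theta-m_{\theta'})^2}{\lambda_\theta+\lambda_{\theta'}}\le2\int(\sqrt{m_\theta}-\sqrt{m_{\theta'}})^2\le C\delta^2\,\mathbb E_\nu[R^2J(tR)]\le\frac{C\delta^2}{\Psi(t)^2}. \tag{8}
$$

**Step 2: The slab has small average intensity.** Let
$$
U=\{(x,y):|y-x^\top\vartheta|\le3tR\text{ for some }\vartheta\in Q\}.
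$$
Since $(3+\sqrt d)w\Lambda\le\sigma_n$, Lemma A.1(a) gives
$$
\underline\lambda\ge f\big((3+\sqrt d)wR\big)\ge c\bar f(wR)\quad\text{on }U. \tag{9}
$$
We always have $E\subset U$, and on $E$ the residuals of both $\theta$ and $\theta'$ are at most $3tR$ in absolute value. For a fixed point of $U$, we obtain from (4), Lemma A.1(a) and (9) that
$$
\mathbb E\big[(\lambda_\theta+\lambda_{\theta'})\mathbf 1_E\big]\le\frac C{wR}\int_{|r|\le3tR}f\le C\Lambda\frac tw\bar f(tR)\le C\Lambda\Big(\frac tw\Big)^{1-\zeta}\underline\lambda. \tag{10}
$$
Outside $U$ the left side vanishes, so the final bound holds everywhere.

**Step 3: Fixed features barely separate the peaks.** We claim that for every bounded $u$,
$$
\mathbb E\Big|\int u(p_\theta-p_{\theta'})\Big|\le\Lambda^C\frac\delta{\Psi(w)}\Big(\int u^2\underline\lambda\Big)^{1/2}. \tag{11}
$$
We may assume that $u$ vanishes outside $U$. Write $x=Rv$. Given $R$, the direction $v$ has density $\pi_R(v)\propto e^{Rv^\top x_0}$ on the sphere. This density is within a constant factor of its maximum on a cap of radius $1/\Lambda$, so $\pi_R\le C\Lambda^{d-1}$.

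Put $\psi_R=(f-f(tR))_+$ and
$$
g_R(v,s)=\pi_R(v)\,\big(u(Rv,\cdot)*\psi_R\big)(Rs).
$$
Then $\int up_\vartheta=\mathbb E_R\int g_R(v,v^\top\vartheta)\,dv$. Also put
$$
N_R^2=\iint\pi_R(v)\,(u^2\underline\lambda)(Rv,y)\,dy\,dv,
$$
so that $\mathbb E_RN_R^2=\int u^2\underline\lambda$.

Lemma A.1(b) gives $\|\psi_R\|_1\le C(wR)^{2/q}$. Using Young's convolution inequality and (9), and then $w\ge1$, $R\le\Lambda$ and (5), we get
$$
\|g_R\|_2^2\le\frac{C\Lambda^{d-1}(wR)^{4/q}}{R\,\bar f(wR)}N_R^2\le\frac{\Lambda^Cw^3}{R\,\Psi(w)^2}N_R^2 .
$$
Apply Lemma A.2 for each $R$. The left side of (11) is then at most $\Lambda^C\delta\,\Psi(w)^{-1}\mathbb E_R[R^{-1/2}N_R]$. Cauchy–Schwarz and $\mathbb E R^{-1}\le C$ prove the claim.

**Step 4: Applying Theorem 2.** Put $\beta'=\beta+\frac\alpha2\underline\lambda$ and $T'=T\cap E$, and define
$$
b=\tfrac\alpha2\underline\lambda\,\mathbf 1_T,\qquad o=(\lambda_{\theta'}-\beta')\mathbf 1_{T\setminus E},\qquad g=(\lambda_\theta-\beta')\mathbf 1_{T'},\qquad\tilde g=(\lambda_{\theta'}-\beta')\mathbf 1_{T'} .
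$$
These are nonnegative, since $\lambda_\vartheta-\beta'\ge\frac\alpha2\lambda_\vartheta$ for $\vartheta\in Q$.

The true intensity is $b+(\lambda_\theta-\beta')\mathbf 1_{T\setminus E}+g$. Outside $E$ we have $\lambda_\theta-\lambda_{\theta'}=m_\theta-m_{\theta'}$. So by (2) and (8), replacing the middle term with $o$ costs at most $C\alpha^{-1/2}\delta/\Psi(t)$ in total variation.

We now check the hypotheses of Theorem 2 with
$$
\eta=\Lambda^C\alpha^{-1/2}\big[\delta/\Psi(t)+(t/w)^{(1-\zeta)/2}\big].
$$
Condition (i) follows from (10). For (ii), write
$$
g-\tilde g=(p_\theta-p_{\theta'})\mathbf 1_T+(m_\theta-m_{\theta'})\mathbf 1_{T\cap E}.
$$
For the first term, apply (11) to $u\mathbf 1_T$ and use $\Psi(w)\ge\Psi(t)$. For the second, Cauchy–Schwarz with (8) and (10) gives
$$
\mathbb E\Big|\int_{T\cap E}u(m_\theta-m_{\theta'})\Big|\le\frac{C\sqrt\Lambda\,\delta}{\Psi(t)}\Big(\int_Tu^2\underline\lambda\Big)^{1/2}.
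$$
Since $\int_Tu^2\underline\lambda=\frac2\alpha\int u^2b$, condition (ii) follows.

Apply Theorem 2, and fix a value of $\theta'$ at which the new success probability is at least its average. Given this value, $\theta$ is uniform on a cube $Q'\subset Q$ of side $\delta$, and the data have intensity $(\lambda_\theta-\beta')\mathbf 1_{T'}$. Since $\beta'\le(1-\alpha/2)\underline\lambda_{Q'}$, this is an instance of margin $\alpha/2$. ∎

*Proof of the lower bound.*

**Step 1: Choice of scales.** Let $A=B^{C_1}$, with $C_1\ge1$ chosen below, and let $A'=(2A^2)^{1/(1-\kappa)}$. If $n^{e_L/2}<A'w_*$, the lower bound of Proposition 1 already proves the claim.

So assume $n^{e_L/2}\ge A'w_*$. Since $A'\ge2$, this forces $\kappa^L\Lambda\ge c$. Hence $2^L\le\Lambda^C$, with $C$ independent of $C_1$.

Put $w_0=\sigma_n/\Lambda^2$. For $1\le\ell\le L$, set $t_\ell=w_{\ell-1}/A$ and choose
$$
w_\ell\in\big[\Psi(w_{\ell-1})/(2A^2),\ \Psi(w_{\ell-1})/A^2\big]\quad\text{with }w_{\ell-1}/w_\ell\text{ an integer}.
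$$
Induction using (5) gives $w_\ell\ge n^{e_\ell/2}/A'\ge w_*\ge1$. In particular $\Psi(w_{\ell-1})\le w_{\ell-1}$, so each choice is possible. Moreover $\sqrt d\,w_\ell\le t_\ell$ and $w_\ell/\Psi(t_\ell)\le1/A$. Set the success tolerance to $w_L/\Lambda$.

**Step 2: Reduction to a Poisson sample.** Let $Q$ be the centred cube of side $w_0$, draw $\theta$ uniformly from it, and put $\beta=\underline\lambda_Q/2$. For $|y|\le\sigma_n/2$ we have $\underline\lambda_Q\ge f(\sigma_n)\ge cn/\sigma_n$. Thus $\int\beta=(1-\gamma)n$ for some $\gamma$ with $c\le1-\gamma\le1/2$.

As a multiset, the sample consists of $M\sim\mathrm{Bin}(n,\gamma)$ independent points with density proportional to $\lambda_\theta-\beta$, together with $n-M$ independent points with density proportional to $\beta$.

Given a pooled estimator for this sample, we build one for the Poisson process of intensity $\lambda_\theta-\beta$. Its first round also counts the points, saturating at $n+1$, which costs at most $2B$ extra bits. If the count is $m\le n$, it generates $n-m$ points with density proportional to $\beta$ and adds their contribution to every sum. Conditional on the count $m\le n$, the two estimators have the same success probability.

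By Stirling's formula,
$$
\frac{\mathbb P(\mathrm{Bin}(n,\gamma)=m)}{\mathbb P(\mathrm{Poi}(\gamma n)=m)}=\frac{\mathbb P(\mathrm{Poi}((1-\gamma)n)=n-m)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C .
$$
So the original success probability is at most $C$ times that of the new estimator. The new estimator runs on an instance of side $w_0$ and margin $1/2$.

**Step 3: Removing all rounds.** Apply Lemma B.1 with $(\delta,t)=(w_\ell,t_\ell)$ for $\ell=1,\dots,L$. The first memory never exceeds $(L+2)B$, and the margin is always at least $2^{-L-1}$. The total loss in success probability is therefore at most
$$
\Lambda^C\sqrt B\,A^{-(1-\zeta)/2}.
$$
Since $B\ge\Lambda$, this is at most $1/\Lambda$ once $C_1$ is large enough.

The resulting estimator sees no data, and $\theta$ is uniform on a cube of side $w_L$. By (4), it succeeds with probability at most $C/\Lambda$. The original estimator therefore succeeds with probability $o(1)$, and
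$$
\mathcal R^\star(L,B)\ge\frac{w_L^2}{2\Lambda^2}\ge B^{-C}n^{e_L}.\qquad∎
$$

### B.4 Proof of Theorem 1: upper bound

We work on an event $\mathcal E$ of probability at least $1-n^{-2a-1}$, and clip the output to $[-\|x_0\|n^a,\|x_0\|n^a]$. The complement of $\mathcal E$ then contributes at most $C/n\le Cn^{e_L}$ to the risk.

Each round pools a bounded number of real features. We clip them at $n^C$ and round them to multiples of $n^{-C}$. This uses memory $O(\Lambda)$, and for large $C$ it affects the bounds below only by constant factors.

**Step 1: The first round.** Pool $\sum x_ix_i^\top$ and $\sum x_iy_i$, and compute OLS. With probability $1-e^{-c\Lambda^2}$, all $\|x_i\|$ and $|\varepsilon_i|$ are at most $\Lambda$, and $\sum x_ix_i^\top\succeq\frac n2I$. Given the design and the ranks, the OLS error is centred Gaussian with covariance at most $\sigma_n^2(\sum x_ix_i^\top)^{-1}$. So its norm is at most $\Lambda n^{(q-1)/2}$ with probability $1-e^{-c\Lambda^2}$.

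Include these events in $\mathcal E$. This settles $q\le4/3$, so assume $q>4/3$ from now on.

**Step 2: A smoothed score.** For $1\le t\le\sigma_n$, put $\tau_k^2=t^2+\sigma_k^2$ and
$$
V_t(\vartheta)=\sum_ie^{-(y_i-x_i^\top\vartheta)^2/(2t^2)},\qquad
v_t(\Delta)=\mathbb EV_t(\theta+\Delta)=\sum_k\frac t{\tau_k}\,\mathbb E\,e^{-(x^\top\Delta)^2/(2\tau_k^2)} .
$$
The function $v_t$ does not depend on $\theta$. It is even and decreases along rays from the origin.

Let $\Gamma_t=\sum_k(t/\tau_k)^3\ge ct^{2/q}$. With $u_k=(x^\top\Delta)^2/\tau_k^2\le(x^\top\Delta)^2/t^2$, we have
$$
-\nabla^2v_t(\Delta)=\sum_k\frac t{\tau_k^3}\,\mathbb E\big[xx^\top(1-u_k)e^{-u_k/2}\big].
$$
For $u\ge0$ we have $1-\frac32u\le(1-u)e^{-u/2}\le1$, and $\mathbb Exx^\top\succeq I$. So there is a constant $c_0\in(0,1/2]$ such that
$$
\frac{\Gamma_t}{2t^2}I\preceq-\nabla^2v_t(\Delta)\preceq\frac{C\Gamma_t}{t^2}I\qquad\text{for }\|\Delta\|\le c_0t. \tag{12}
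$$

**Step 3: Uniform concentration.** The summands of $V_t$ and $t\nabla V_t$ are bounded in norm by
$$
C(1+\|x_i\|)\,e^{-(y_i-x_i^\top\vartheta)^2/(4t^2)} .
$$
Given $x_i$ and $k_i$, the exponential factor has mean at most $C\min(1,t/\sigma_{k_i})$. By Lemma A.1(a), for each $m\ge2$ the $m$-th moments of the summands add up to at most $m!\,C^m\Lambda\,t\bar f(t)$. Also $t\bar f(t)\ge c$.

Bernstein's inequality therefore bounds the deviations at a fixed $(\vartheta,t)$ by $\Lambda^C\sqrt{t\bar f(t)}$, with probability $1-e^{-c\Lambda^2}$. On the event of Step 1, these functions and their means are $n^C$-Lipschitz on $\{\|\vartheta\|\le n^{a+1},\ 1\le t\le\sigma_n\}$. A net of polynomial size makes the bound uniform on this set.

By (5), $\sqrt{t\bar f(t)}\le t^{2/q}\Psi(t)/t$. We may thus include in $\mathcal E$ the event that, throughout this set,
$$
|V_t(\vartheta)-v_t(\vartheta-\theta)|+t\|\nabla V_t(\vartheta)-\nabla v_t(\vartheta-\theta)\|\le\Lambda^C\,\Gamma_t\,\Psi(t)/t. \tag{13}
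$$

**Step 4: Later rounds.** Suppose the current estimate satisfies $\|\vartheta-\theta\|\le w$, where $1\le w\le c_0\sigma_n$. Put $t=w/c_0$ and pool $\nabla V_t(\vartheta)$. Let $\hat\Delta$ minimize $\|\nabla v_t(\Delta)-\nabla V_t(\vartheta)\|$ over $\|\Delta\|\le w$, and return $\vartheta-\hat\Delta$.

The true error $\vartheta-\theta$ is feasible in this minimization. By (13), the values of $\nabla v_t$ at $\hat\Delta$ and at $\vartheta-\theta$ therefore differ by at most $2\Lambda^C\Gamma_t\Psi(t)/t^2$. The strong concavity in (12) shows that the new error is at most $\Lambda^{C_2}\Psi(w)$, for some constant $C_2\ge1$.

Set $w_1=\Lambda^{C_2}n^{e_1/2}$ and $w_\ell=\Lambda^{C_2}\Psi(w_{\ell-1})$. By (5),
$$
1\le n^{e_\ell/2}\le w_\ell\le\Lambda^{C_2/(1-\kappa)}n^{e_\ell/2}\le c_0\sigma_n
$$
for every $\ell\ge1$. So the step can be repeated indefinitely on the single event $\mathcal E$. Predicting $x_0^\top\vartheta$ after $L$ rounds gives risk at most $\Lambda^Cn^{e_L}$. ∎

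## C Proofs for Section 5

**Lemma C.1 (Selection by Score).** *Let $q>4/3$. There are constants $c_1,C_3>0$ such that the following holds on $\mathcal E$, with $\bar w=\Lambda^{C_3}w_*$. Suppose $\bar w\le t\le\sigma_n$, and let $\vartheta,\vartheta'$ have norm at most $n^{a+1}$. If $\|\vartheta-\theta\|\le c_1t$ and $\|\vartheta'-\theta\|\ge t/2$, then*
$$
V_t(\vartheta)-V_t(\vartheta')\ge\Lambda^2 .
$$

*Proof.* By (12) and monotonicity along rays, $v_t(0)-v_t(\vartheta'-\theta)\ge c_0^2\Gamma_t/4$. For small $c_1$, (12) also gives $v_t(0)-v_t(\vartheta-\theta)\le c_0^2\Gamma_t/8$.

Since $\Psi(t)/t=(w_*/t)^{1-\kappa}$, the error in (13) is at most $\Gamma_t/\Lambda$ when $C_3$ is large. The difference of scores is then at least $c\Gamma_t\ge c\Lambda^{2C_3/q}\ge\Lambda^2$. ∎

### C.1 Proof of Theorem 3

**Step 1: Lower bound.** If $\mathcal R^\star(L,B)\le\Lambda^Kn^{e_\infty}$, then Theorem 1 gives $n^{\kappa^L(q-e_\infty)}\le B^{C+K}$. Taking logarithms twice gives the required lower bound on $L$.

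**Step 2: Upper bound.** Run the estimator of Appendix B.4 for the least number $L_0\ge1$ of rounds with $\kappa^{L_0}\le\log B/\log n$. On $\mathcal E$, its error is at most $w=w_{L_0}\le B^Cw_*$. If $B\le\Lambda^2$, this suffices for large $K$.

Otherwise, one round can pool the scores of $\lfloor B^{1/3}\rfloor$ candidates. Take them to be a net of the ball of radius $w$ around the current estimate, with mesh at most $CwB^{-1/(3d)}$. Set
$$
t=\max\big(\bar w,\ CwB^{-1/(3d)}/c_1\big).
$$
By Lemma C.1, the candidate with the largest $V_t$ is within $t$ of $\theta$. A bounded number of such rounds reduces the error to $\bar w$. ∎

### C.2 Proof of Theorem 4

Add to $\mathcal E$ the event that every point of the unit ball is within $n^{-1/(2d)}$ of some offset $r_j=x_j-x_0$. Covering the ball by $O(\sqrt n)$ balls of half this radius shows that the event fails with probability at most $e^{-c\sqrt n}$.

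**Step 1: Initialization.** One layer with zero logits averages $x_ix_i^\top$ and $x_iy_i$, with the query token contributing zero. Every token then computes the OLS estimate. This suffices for $q\le4/3$, so assume $q>4/3$.

**Step 2: Scoring.** Suppose all tokens hold an estimate $\vartheta$ with $\|\vartheta-\theta\|\le w\le\sigma_n$. Put $t=\max(\bar w,wn^{-1/(3d)})$. Token $j$ proposes $\vartheta_j=\vartheta+wr_j$, with $r_j=0$ for the query token. Some proposal is within $wn^{-1/(2d)}\le c_1t$ of $\theta$.

Give example $i$ the key $\mathrm{vec}(z_iz_i^\top)$ and the value $0$. Give the query token the key $0$ and the value $1$. Let token $j$ attend with the vector $-\mathrm{vec}(u_ju_j^\top)/(2t^2)$, where $u_j=(\vartheta_j,-1)$. Its logit on example $i$ is $-(y_i-x_i^\top\vartheta_j)^2/(2t^2)$. Its attention output is therefore $1/(1+V_t(\vartheta_j))$, from which it recovers $V_t(\vartheta_j)$.

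**Step 3: Selection.** In the next layer, every token attends to token $j$ with logit $V_t(\vartheta_j)$ and value $\vartheta_j$. By Lemma C.1, the proposals at distance at least $t/2$ from $\theta$ receive total weight at most $(n+1)e^{-\Lambda^2}$. All proposals have norm at most $n^{a+1}$, so the weighted average is within $t$ of $\theta$.

**Step 4: Depth and precision.** Repeating Steps 2 and 3 at most $\lceil3qd/2\rceil$ times reduces the error to $\bar w$. The network has at most $3qd+3$ layers and width $O(d^2)$. The query token outputs the clipped value of $x_0^\top\vartheta$.

On $\mathcal E$, all states and logits are bounded by $n^C$, and all denominators in the token-wise maps are at least $n^{-C}$. Softmax is Lipschitz in its logits, and the depth is constant. So $O(\log n)$-bit precision changes the output by at most $1/n$, and the risk is at most $\Lambda^Cn^{e_\infty}$. ∎
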